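\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\eps}{\varepsilon}

\title{Spectral statistics of high dimensional sample covariance matrices without a population model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the fluctuations of linear spectral statistics of a high-dimensional sample covariance matrix without modelling the dependence among the coordinates. The standardized population only has to satisfy a fourth moment condition on its one-dimensional projections, and the population spectral norm may diverge. The statistic splits into a sum of independent variables, a quadratic $U$-statistic, and a remainder which is always asymptotically normal and independent of the other two parts. This gives the form of all limit laws, which can have chi-square and Poisson components, and a necessary and sufficient condition for the central limit theorem. We also construct a variance estimator in closed form, from the determinant of a Hadamard product of resolvents. It is consistent whenever a nondegenerate central limit theorem holds.
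\end{abstract}

\section{Introduction}

Many procedures of multivariate analysis are based on sums over sample eigenvalues. Take independent copies $y_1,\dots,y_n$ of a random vector $y\in\mathbb R^p$, put $\Sigma=\E yy'$, and form
\[
B_n=\frac1n\sum_{j=1}^n y_jy_j'.
\]
If $\lambda_1,\dots,\lambda_p$ are the eigenvalues of $B_n$, the \emph{linear spectral statistic} (LSS) with test function $f$ is $\tr f(B_n)=\sum_i f(\lambda_i)$.

For $p$ proportional to $n$, the \emph{central limit theorem} (CLT) for LSSs goes back to \citet{J82} and \citet{BS04}; see also \citet{PZ08} and \citet{NY16}. In these papers $\Sigma^{-1/2}y$ has independent coordinates and $\|\Sigma\|$ is bounded. Motivated by economic and financial data, \citet{Y22} let $\|\Sigma\|$ diverge for polynomial $f$, and \citet{LHBS23} treated analytic $f$ with finitely many divergent spikes. Both keep the independent coordinates. Independence has been replaced by other structures, such as unconditional distributions \citep{GLPP14}, tensor products \citep{L18}, scale mixtures \citep{LY18} and elliptical laws \citep{HLLZ19}. The work closest to ours is \citet{YZ26}. It obtains Gaussian limits, with explicit fourth order corrections, from conditions on the covariances of quadratic forms.

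Each of these results needs a model for the population, or precise information on its quadratic forms. Data with strong common factors, changing regimes and random volatility rarely come with either. A second difficulty, noted by \citet{Y22}, is that a CLT cannot be used until its variance is known. The bootstrap methods of \citet{LBA19} and \citet{DR24} address this, again under structural assumptions.

In this paper we treat both problems without a population model. We prove that the terms of order three and higher in the Hoeffding decomposition of an LSS are always asymptotically normal, although they carry in general a nonvanishing part of the variance. Only the first two terms can spoil the CLT, and we say exactly when they do. The Mar\v cenko--Pastur law need not hold. As a special case we obtain the CLT for every centered log-concave population, with divergent spikes allowed. We then give a consistent variance estimator that uses no knowledge of the population. As in \citet{Y22}, statistics are centered at their expectations; we do not derive expansions of the mean.

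The reason behind the results is the following. The $r$th order difference of an LSS with respect to $r$ observations is, to leading order, a sum over cycles through these observations. For $r\ge3$ a cycle uses each pair at most once, which forces cancellation. For $r=2$ it uses one pair twice. Cycles are familiar in the fluctuation theory of Wishart matrices \citep{KMS07}, and a similar mixture of normal and chi-square limits occurs for subgraph counts \citep{BCJ23}. We borrow the approximation of $U$-statistics by Wiener integrals \citep{DM83}, the contraction criteria for normality and independence \citep{dJ90,NP05,NR14}, the counting lemma for graphons \citep{Lov12}, the small-ball method \citep{KM15} and iterated jackknives \citep{ES81,BH19}.

Section~2 states the results and Section~3 gives examples. The proofs occupy Sections~4--7, and three auxiliary lemmas are collected in Section~8.

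We write $[r]=\{1,\dots,r\}$. A prime denotes transposition without conjugation, $|\cdot|$ the Euclidean norm and $\circ$ the Hadamard product. The spectral, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$, while $\|\cdot\|_q$ is the $L^q$ norm of a random variable. The law of $y$ is $\mu$, and $\|k\|_{\op}$ is the norm of the integral operator on $L^2(\mu)$ with kernel $k(y_1,y_2)$. Logarithms and roots are principal unless stated otherwise. The positive constants $c,C$ do not depend on $n$.

\section{Model assumptions and main theorems}

Both $p$ and $\mu$ may depend on $n$ in any way. Restricting to the range of $\Sigma$ changes an LSS by a constant, so we take $\Sigma$ invertible, with eigenvalues $\tau_1\ge\dots\ge\tau_p$. Put $x=\Sigma^{-1/2}y$.

\begin{description}
\item[Assumption A:] The variables $(u'x)^4$, where $|u|=1$ and $n\ge1$, are uniformly integrable.
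\item[Assumption B:] We have $\sum_{j>k_n}\tau_j=O(n)$ for some $k_n=o(n)$, and $\log(1+\tau_1)=O(n)$.
\end{description}

For i.i.d.\ standardized coordinates with a fixed law, Assumption A is just the finiteness of the fourth moment. It is preserved by linear maps, by mixtures with weights bounded below, and by multiplication with an independent scalar having a fixed law and four moments. Assumption B permits $o(n)$ spikes, of up to exponential size.

Let $\Omega=\mathbb C\setminus[0,\infty)$. Our class $\mathcal F$ of test functions consists of the real functions
\[
f(\lambda)=a\log(1+\lambda)+f_0\Big(\frac1{1+\lambda}\Big),\qquad a\in\mathbb R,\quad f_0\in C^4[0,1].
\]
It contains all compactly supported $C^4$ functions on $[0,\infty)$. It also contains the class $\mathcal F_0$ of real functions
\begin{equation}\label{nu}
f(\lambda)=\int\log(\lambda-z)\,\nu(dz),
\end{equation}
where $\nu$ is a complex measure with compact support in $\Omega$.

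A square integrable symmetric function $T$ of the sample has the Hoeffding decomposition $T-\E T=L+Q+R$, where
\[
L=\sum_i h_1(y_i),\qquad Q=\sum_{i<j}h_2(y_i,y_j),\qquad R=\sum_{r\ge3}\sum_{|I|=r}h_r(y_I),
\]
and each $h_r$ is symmetric and has mean zero in each argument. Write $V=\var T$.

\begin{theorem}\label{main}
Let Assumptions A and B hold, and let $T=\tr f(B_n)$ with $f\in\mathcal F$.
\begin{enumerate}
\item[(i)] $\var Q+\var R=O(1)$.
\item[(ii)] Put $v_n^2=\max\{1,\var L\}$. Every subsequence has a further subsequence along which
\[
(L/v_n,\ Q,\ R)\xrightarrow{D}\Big(\xi+\sum_{k\ge1}a_kN_k,\ \ \sum_{k\ge1}b_k(N_k^2-1)+\sigma'N',\ \ \sigma''N''\Big).
\]
Here $\xi$ is infinitely divisible, $N',N'',N_1,N_2,\dots$ are standard normal, and all are independent. The sequences $(a_k)$ and $(b_k)$ are square summable, $2\max_k|b_k|=\lim n\|h_2\|_{\op}$, and $(\sigma'')^2=\lim\var R$.
\item[(iii)] Suppose $\liminf V>0$. Then $(T-\E T)/\sqrt V\xrightarrow{D}N(0,1)$ if and only if
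\begin{equation}\label{crit}
\frac{n\|h_2\|_{\op}}{\sqrt V}\to0\qquad\text{and}\qquad
\frac nV\,\E\big[h_1^2\,1\{|h_1|>\eps\sqrt V\}\big]\to0\quad\text{for all }\eps>0.
\end{equation}
\end{enumerate}
\end{theorem}

Condition \eqref{crit} follows from a law of large numbers for quadratic forms. No information on the size or shape of their fluctuations is required. For an orthogonal projection $P$ of rank at most $n$, let $\delta_P=(|Px|^2-\tr P)/n$.

\begin{description}
\item[Assumption C:] $\sup_P\E|\delta_P|\to0$.
\item[Assumption C$'$:] For each $\eps>0$, $n\sup_P\E(|\delta_P|-\eps)_+^2\to0$.
\end{description}

Assumption C is the condition used for the Mar\v cenko--Pastur law by \citet{BZ08} and \citet{Ya16}, written for projections. Assumption C$'$ strengthens it only by bounding deviations of order one.

\begin{theorem}\label{clt}
Under Assumptions A, B and C, all $b_k$ in Theorem~\ref{main} vanish. Suppose that Assumption C$'$ holds as well, and let $f_1,\dots,f_m\in\mathcal F$. If the covariance matrix $\Psi_m$ of $(\tr f_\ell(B_n))_{\ell\le m}$ has its eigenvalues bounded away from zero, then
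\[
\Psi_m^{-1/2}\big(\tr f_\ell(B_n)-\E\tr f_\ell(B_n)\big)_{\ell\le m}\xrightarrow{D}N_m(0,I_m).
\]
\end{theorem}

For the statistics $T_\ell=\tr B_n^\ell$ studied by \citet{Y22} we need more moments, but no condition on $p$ or $\Sigma$. Define
\[
\beta_\ell=(n^{-1}\tr\Sigma)^\ell+n^{-1}\tr\Sigma^\ell,\qquad s_\ell^2=\beta_2\beta_{2\ell-2}.
\]

\begin{theorem}\label{poly}
Suppose that $\sup_{n,|u|=1}\E|u'x|^q<\infty$ for every $q$. Fix $m$, and let $T=\alpha_1T_1+\sum_{\ell=2}^m\alpha_\ell T_\ell/s_\ell$, where the coefficients may depend on $n$ and $\alpha_2,\dots,\alpha_m$ are bounded. Then (i)--(iii) of Theorem~\ref{main} hold for $T$.
\end{theorem}

We turn to the estimation of $V$. Let $T^{(J)}$ be the statistic computed without the observations indexed by $J$, the divisor $n$ being unchanged. Put $\Delta_IT=\sum_{J\subset I}(-1)^{|J|}T^{(J)}$ and
\[
\hat J_1=\min_a\sum_i(\Delta_iT-a)^2,\qquad
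\hat J_2=\min_{a_1,\dots,a_n}\sum_{i<j}(\Delta_{ij}T-a_i-a_j)^2,
\]
and let $\hat J_k=\sum_{|I|=k}(\Delta_IT)^2$ for $k\ge3$. From the Gram matrix $K=(y_i'y_j/n)$ define, for $z,w\in\Omega$, the $n\times n$ matrices
\[
\Theta(z)=(I-K/z)^{-1},\qquad
G_{ij}(z)=\frac{\Theta_{ij}(z)}{\Theta_{ii}(z)^{1/2}\,\Theta_{jj}(z)^{1/2}},\qquad
H(z,w)=G(z)\circ G(w)-I,
\]
and the function
\[
\Lambda(z,w)=2\log\det\big(G(z)\circ G(w)\big)+\tr H(z,w)^2 .
\]
This logarithm is real at $(-1,-1)$ and is continued along the segment to $(z,w)$. We shall see that, on any compact set, it is well defined with probability tending to one.

\begin{theorem}\label{stud}
Consider either of the following situations.
\begin{enumerate}
\item[(a)] Assumptions A and B hold, $T=\tr f(B_n)$ with $f$ as in \eqref{nu}, and
\[
\hat V=\hat J_1-\hat J_2+\iint\Lambda(z,w)\,\nu(dz)\nu(dw).
\]
\item[(b)] The setting is that of Theorem~\ref{poly}, and $\hat V=\sum_{k=1}^m(-1)^{k-1}\hat J_k$.
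\end{enumerate}
If $\liminf V>0$ and $(T-\E T)/\sqrt V\xrightarrow{D}N(0,1)$, then $\hat V/V\to1$ in probability, and hence
\[
(T-\E T)/\hat V^{1/2}\xrightarrow{D}N(0,1).
\]
Moreover, under Assumptions A, B and C, for $z,w<0$,
\begin{equation}\label{BS}
\Lambda(z,w)=2\log(1+\varrho)-2\varrho+\varrho^2+o_P(1),\qquad
1+\varrho=\frac{n\tr\Theta(z)\Theta(w)}{\tr\Theta(z)\,\tr\Theta(w)}.
\end{equation}
\end{theorem}

For example, let $T=\log\det(B_n+tI)$ and evaluate all matrices at $z=-t$. Then $\Delta_iT=-\log\Theta_{ii}$, $\Delta_{ij}T=\log(1-G_{ij}^2)$, and
\[
\hat V=\hat J_1-\hat J_2+2\log\det(G\circ G)+\sum_{i\ne j}G_{ij}^4 .
\]
This costs one matrix inversion and one determinant.

Formula \eqref{BS} connects the estimator with the classical theory. With $\underline m(z)=n^{-1}\tr(K-z)^{-1}$ we have $1+\varrho=(\underline m(z)-\underline m(w))/((z-w)\underline m(z)\underline m(w))$. Thus the mixed derivative of $2\log(1+\varrho)$ is the empirical version of the covariance kernel of \citet{BS04}. Under Assumption C, every departure from their formula is captured by the first two jackknives.

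\section{Examples}

The following populations show that each type of component in Theorem~\ref{main} occurs. In Cases 2 and 3, $p/n\to c_0\in(0,\infty)$.

\begin{description}
\item[Case 1.] Let $y$ be centered and log-concave. Its standardized projections have bounded moments of all orders. For an isotropic log-concave $X\in\mathbb R^k$, \citet{GM11} prove that
\[
\mathbb P\big(\big||X|-\sqrt k\big|\ge t\sqrt k\big)\le C\exp\big(-c\sqrt k\min\{t,t^3\}\big),\qquad t\ge0.
\]
Applied to $Px$, this gives $\mathbb P(|\delta_P|>\eps)\le Ce^{-c(\eps)\sqrt n}$, and Assumption C$'$ follows. So Theorem~\ref{clt} applies for every $\Sigma$ allowed by Assumption B.

\item[Case 2.] Split $\mathbb R^p$ into two orthogonal subspaces of dimension $p/2$. Select one by a fair sign $\epsilon$, and let $y$ be uniform on its sphere of radius $\sqrt p$. Then $\Sigma=I$ and all projections are sub-Gaussian. By symmetry, $L=0$ for every $f$.

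For $T_2$ we have $nh_2=2n^{-1}[(y_1'y_2)^2-p]$. This is $(2p/n)\epsilon_1\epsilon_2$ plus a multiple of the projection on spherical harmonics of degree two, whose rank diverges. Since $\var T_2\to10c_0^2$,
\[
T_2-\E T_2\xrightarrow{D}c_0(N_1^2-1)+\sqrt8\,c_0N' .
\]
Thus the CLT can fail for two regimes of equal weight, even with identity covariance.

\item[Case 3.] Let $y=0$ with probability $1/n$, and let $y$ otherwise be uniform on the sphere of radius $\sqrt p$. Then $T_1-\E T_1\xrightarrow{D}c_0(1-\Pi)$, where $\Pi$ is Poisson with mean one. Here Assumption C holds and Assumption C$'$ does not.
\end{description}

\section{Proof of Theorem~\ref{main}}

We first show that the conclusions follow from two properties of the differences $\Delta_IT$. We then verify these properties for logarithmic test functions and pass to $\mathcal F$ by approximation. All bounds on differences are required, and are proved in the same way, for samples of size $n$ and $n+1$.

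\subsection{A condition on the differences}

Call a sequence of random variables \emph{tame} if, for each $\eps>0$, it is the sum of a uniformly bounded sequence and one whose $L^2$ norms are eventually at most $\eps$. This is asymptotic uniform integrability of the squares. It is preserved by sums and by conditional expectations. A tame sequence that tends to zero in probability does so in $L^2$.

Call a sequence of symmetric kernels of order $r\ge2$ \emph{diffuse} if, for $1\le a<r$, their norms as operators from $L^2(\mu^a)$ to $L^2(\mu^{r-a})$ tend to zero.

Let $\E_i$ integrate out $y_i$, and let $\nabla_I=\prod_{i\in I}(1-\E_i)$. Then $\nabla_IT=\nabla_I\Delta_IT=\sum_{J\supset I}h_{|J|}(y_J)$. With
\[
\sigma_r^2=\binom nr\E h_r^2,\qquad g_r=n^{r/2}h_r,\qquad Z_r=n^{r/2}\Delta_{[r]}T,
\]
we therefore have
\begin{equation}\label{hoef}
g_r=\E(\nabla_{[r]}Z_r\mid y_{[r]}),\qquad
J_k:=\sum_r\binom rk\sigma_r^2=\binom nk\E(\nabla_{[k]}T)^2\le\E Z_k^2 .
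\end{equation}
We call $T$ \emph{cyclic} if the following conditions hold.
\begin{description}
\item[(D1)] $Z_r$ is tame for each $r\ge2$.
\item[(D2)] For $r\ge3$ and $1\le a<r$, $\sup|\E Z_r\phi\psi|\to0$. The supremum is over functions of the sample bounded by one, with $\phi$ free of $y_{a+1},\dots,y_r$ and $\psi$ free of $y_1,\dots,y_a$.
\end{description}
We call $T$ \emph{admissible} if for each $\eps>0$ there is a cyclic $\tilde T$ with $\limsup n\|\Delta_{12}(T-\tilde T)\|_2\le\eps$. Both classes are closed under linear combinations with bounded coefficients, and under addition of any square integrable sum $\sum_iu_n(y_i)$.

\begin{lemma}\label{ker}
If $T$ is admissible, then $J_2=O(1)$, $g_r$ is tame for $r\ge2$, and $g_r$ is diffuse for $r\ge3$.
\end{lemma}

\begin{proof}
By \eqref{hoef}, $\|g_r\|_2\le C_r\,n\|\Delta_{12}T\|_2$ for $r\ge2$. Applying this to $T-\tilde T$, we may assume that $T$ is cyclic. The first two claims then follow from (D1) and \eqref{hoef}.

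In (D2) take $a=1$, $\phi=1$ and $\psi=\operatorname{sgn}\E_1Z_r$. This shows that $\E_1Z_r\to0$ in $L^1$, hence in $L^2$. By symmetry,
\begin{equation}\label{proj}
\|Z_r-\nabla_{[r]}Z_r\|_2\to0,\qquad r\ge3 .
\end{equation}
So $g_r=\E(Z_r\mid y_{[r]})+o_{L^2}(1)$. The last claim follows from (D2) and Lemma~\ref{cut}.
\end{proof}

\subsection{Limit laws by the moment method}\label{mom}

A \emph{diagram} is the integral of a product of kernels whose arguments are matched in pairs, never within one kernel. By repeated use of the Cauchy--Schwarz inequality, its modulus is at most the product of the $L^2$ norms. For kernels bounded in $L^2$ we have the following fact.

\begin{description}
\item[Fact 1:] A connected diagram with at least three kernels tends to zero if one of its kernels of highest order is diffuse.
\end{description}
Indeed, this kernel shares some, but not all, of its arguments with a neighbor. Integrating out the shared arguments merges the two into a kernel of norm $o(1)$.

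\begin{lemma}\label{lim}
Every admissible $T$ satisfies (i)--(iii) of Theorem~\ref{main}.
\end{lemma}

\begin{proof}
Part (i) follows from $J_2=O(1)$, which also gives $\sum_{r>m}\sigma_r^2\le Cm^{-2}$. For (ii), rescale $L$ so that $v_n=1$. Let $U(g)=n^{-r/2}\sum g(y_{i_1},\dots,y_{i_r})$, the sum being over distinct indices. Then $T-\E T=\sum_rU(g_r)/r!$. Put
\[
\tilde g_r=\nabla_{[r]}\big(g_r1\{|g_r|\le\log n\}\big),\qquad A=\{|g_1|>\log n\},\qquad L^*=U(g_1-\tilde g_1).
\]
We have $\mu(A)\to0$, and $\|g_r-\tilde g_r\|_2\to0$ for $r\ge2$. The variable $L^*$ is the centered sum of the $h_1(y_i)1_A(y_i)$. It has bounded variance, and its subsequential limits are infinitely divisible.

\emph{Independence of $L^*$.} Draw $y_i^*$ independently from $\mu(\cdot\mid A^c)$. Obtain $y_i$ by replacing $y_i^*$, with probability $\mu(A)$, by an independent draw from $\mu(\cdot\mid A)$. Then $L^*$ is independent of the $y_i^*$. For $g=g_11_{A^c}$, and for $g=g_r$ with $r\ge2$,
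\[
\E|g(y_{[r]})-g(y^*_{[r]})|^2\le2r\,\E[g(y_{[r]})^21_A(y_1)]+2r\mu(A)\,\E g(y^*_{[r]})^2\to0 .
\]
Regard the pairs $(y_i,y_i^*)$ as the observations and apply the contraction $\nabla_{[r]}$. It follows that each $U(\tilde g_r)$ is within $o_{L^2}(1)$ of a function of the $y_i^*$.

\emph{The other terms.} Expand a mixed moment of the $U(\tilde g_r)$ according to the coincidences among the indices. A pattern in which some index occurs once contributes zero. Among the rest, those in which some index occurs more than twice contribute $O(n^{-1/2}\log^Cn)$. The pairings give, up to $o(1)$, the sum of all diagrams. This sum is the corresponding moment of the multiple Wiener integrals $I_r(\tilde g_r)$ over $L^2(\mu)$ \citep[Theorem 7.33]{Jan97}, and joint cumulants of these integrals are sums of connected diagrams. By Fact 1, the integrals with $r\ge3$ are asymptotically normal, mutually independent, and independent of the first two.

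Order the eigenvalues $2b_{nk}$ of $g_2$ by decreasing modulus. In an eigenbasis,
\[
\big(I_1(\tilde g_1),\ I_2(g_2)/2\big)\overset{D}{=}\Big(\sum_{k\ge0}a_{nk}N_k,\ \sum_{k\ge1}b_{nk}(N_k^2-1)\Big),
\]
where $k=0$ accounts for the null space. Pass to a subsequence along which all $a_{nk}$, $b_{nk}$, $\|\tilde g_r\|_2$ and the law of $L^*$ converge. If $m_n\to\infty$ slowly, the sums over $1\le k\le m_n$ converge in $L^2$. The remaining parts converge to two independent normal variables, because $\max_{k>m_n}|b_{nk}|\to0$ and Fact 1 applies.

These limits have moment generating functions near zero, so they are determined by their moments. Hence they are also the limits for the $U(\tilde g_r)$. Absorbing the extra normal part of the linear term into $\xi$, and using $\sum_{r>m}\sigma_r^2\le Cm^{-2}$, we obtain (ii).

\emph{The criterion.} Divide $T$ by $\sqrt V$, so that $V=1$, and write $T-\E T=L^*+Y$. Along the above subsequence, $Y$ converges together with its variance. Also $\operatorname{Cov}(L^*,Y)=(\E g_11_A)^2\to0$. Since $n^{-1/2}\tilde g_1\to0$ uniformly, the Lindeberg conditions for $L$ and $L^*$ are equivalent. So \eqref{crit} implies that every limit is $N(0,1)$.

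Conversely, let the limit be $N(0,1)$. By Cram\'er's theorem each of its independent summands is normal. Thus all $b_k$ vanish, and $L^*$ has a normal limit with variance $1-\lim\var Y=\lim\var L^*$. The Lindeberg--Feller theorem now gives the second condition in \eqref{crit}.
\end{proof}

\subsection{Second differences and truncation}\label{sec2}

Let $T(z)=\tr\log(B_n-z)$, with $z$ in a compact subset of $\Omega$. All bounds will be uniform on this set. Fix $r$ and put
\[
B_0=\frac1n\sum_{j>r}y_jy_j',\quad W=(B_0+I)^{-1},\quad v_i=n^{-1/2}W^{1/2}y_i,\quad M=\Sigma^{1/2}(B_0-z)^{-1}\Sigma^{1/2}.
\]
With $\omega(\lambda)=(\lambda+1)/(\lambda-z)$, define $r\times r$ matrices by
\[
S_{ij}=\delta_{ij}+\frac{x_i'Mx_j}n=\delta_{ij}+v_i'\omega(B_0)v_j,\qquad
\kappa_{ij}=\frac{S_{ij}}{S_{ii}^{1/2}S_{jj}^{1/2}}\ \ (i\ne j),\qquad\kappa_{ii}=0 .
\]
Given $B_0$, the entry $\kappa_{ij}$ is a fixed symmetric function $\kappa(y_i,y_j)$. Let $S(s)$ be $S$ with its off-diagonal entries multiplied by $s\in[0,1]$.

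For $\theta=\frac12\arg(-z)$ we have $\operatorname{Re}(e^{\mathrm i\theta}\omega)\ge c$ and $|\omega|\le C$ on $[0,\infty]$. Since $S(s)$ is a convex combination of $S$ and its diagonal,
\begin{equation}\label{sector}
\operatorname{Re}\big(e^{\mathrm i\theta}S(s)\big)\succeq cI,\qquad c\le\frac{|S_{ii}|}{1+|v_i|^2}\le C,\qquad|\kappa_{ij}|\le C .
\end{equation}
Adding the observations in $I\subset[r]$ to $B_0$ increases $\tr\log(B_0-z)$ by $\tr\log S_I$, where $S_I$ is the principal submatrix. This is the determinant lemma for $z<0$, and it extends to $\Omega$ by analyticity. For $r\ge2$ the alternating sum of the $\tr\log S_I(0)$ is zero. Therefore
\begin{equation}\label{Phi}
\Delta_{[r]}T(z)=\int_0^1\Phi(s)\,ds,\qquad
\Phi(s)=\sum_{I\subset[r]}(-1)^{r-|I|}\,\partial_s\log\det(1+s\kappa_I).
\end{equation}
For $r=2$ we have $\Phi(s)=-2sS_{12}^2/\det S(s)$ and $S_{11}/\det S(s)=(S(s)^{-1})_{22}$. Hence
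\begin{equation}\label{two}
|\Delta_{12}T(z)|\le\sup_s\|S(s)^{-1}\|\,\frac{|S_{12}|^2}{|S_{11}|}.
\end{equation}

Let $y^\circ=y\,1\{y'(\Sigma+I)^{-1}y\le n\log n\}$, and use the superscript $\circ$ for quantities computed from the $y_j^\circ$. Assumption B gives $\tr\Sigma(\Sigma+I)^{-1}\le Cn$, so $\mathbb P(y^\circ\ne y)\to0$. By Lemma~\ref{small}, the event
\[
\mathcal E=\{B_0^\circ+I\succeq c(\Sigma+I)\}
\]
has probability at least $1-e^{-cn}$. On $\mathcal E$, for both the original and the truncated sample,
\begin{equation}\label{good}
\|W^{1/2}\Sigma^{1/2}\|\le C,\qquad\|M\|\le C,\qquad\|M\|_*\le Cn .
\end{equation}
This is the step that removes the spectral norm of $\Sigma$ from the problem.

The complement of $\mathcal E$ can be ignored. Indeed, $\Delta_{[r]}T(z)$ is a signed sum of $2^{r-1}$ first differences in $y_1$, each bounded by $C+\log(1+|y_1|^2)$. This bound is independent of $\mathcal E$ and has $L^2$ norm $O(n)$ by Assumption B. From now on, conditional statements given the $y_j$, $j>r$, are uniform on $\mathcal E$.

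By \eqref{sector} and \eqref{good},
\begin{equation}\label{row}
n|\kappa_{12}|^2+n\frac{|S_{12}|^2}{|S_{11}|}\le C|u'x_2|^2,\qquad
u=\frac{\Sigma^{1/2}W^{1/2}\omega(B_0)v_1}{(1+|v_1|^2)^{1/2}},\quad|u|\le C .
\end{equation}
The vector $u$ does not depend on $y_2$. So Assumption A shows that $n\kappa_{12}^2$ is conditionally tame, and gives the first of the bounds
\begin{equation}\label{kap}
\sup_y\|\kappa(y,\cdot)\|_4\le Cn^{-1/2},\qquad\|\kappa\|_{\op}\le C/n .
\end{equation}
The second follows from $\|M\|\le C$, $|S_{ii}|\ge c$ and Bessel's inequality $|\E x\phi(y)|\le\|\phi\|_2$. For $r=2$, \eqref{two} and \eqref{row} show that $n\Delta_{12}T(z)$ is tame. Since $\kappa_{12}=O_P(n^{-1/2})$, \eqref{Phi} then gives
\begin{equation}\label{d2}
n\Delta_{12}T(z)=-n\kappa_{12}^2+o_{L^2}(1).
\end{equation}
All of this also holds for the truncated sample.

\begin{description}
\item[Fact 2:] Let two matrices be independent of $(y_1,y_2)$, differ by a matrix of rank $o_P(n)$, and satisfy \eqref{good} in the role of $B_0$ with probability tending to one. Then the corresponding values of $\sqrt n\kappa_{12}$ differ by $o_P(1)$.
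\end{description}
To see this, note that the difference $D$ of the two matrices $M$ satisfies $\|D\|_*+\|D\|_F^2=o_P(n)$. Conditionally on $D$, we have $\E|x_1'Dx_1|\le\|D\|_*$ and $\E|x_1'Dx_2|^2=\|D\|_F^2$.

Truncation affects $o_P(n)$ observations. By Fact 2, tameness and \eqref{d2},
\begin{equation}\label{trunc}
n\|\Delta_{12}(T(z)-T^\circ(z))\|_2\to0 .
\end{equation}

\subsection{Higher differences}

In this subsection $r\ge3$ and the sample is truncated. A \emph{tour} is a closed walk on $[r]$, without loops, that visits every vertex. Its weight is the product of the $\kappa_{ij}$ over its steps. Write $\mathcal W_l$ for the total weight of the tours of length $l$.

\begin{lemma}\label{tour}
Conditionally on $B_0^\circ$ and on $\mathcal E$, the weight of a fixed tour of length $l>r$ has $L^2$ norm $O(n^{-(r+1)/2})$.
\end{lemma}

\begin{proof}
Fix a starting point. Call a step \emph{new} if it reaches an unvisited vertex, and \emph{closing} if it is not new but directly follows a new step. There are $r-1$ new steps and, say, $j$ closing steps. Bound all other steps by $C$.

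Now integrate the squared modulus of the weight over the vertices, in the reverse order of their first visits. When its turn comes, a vertex occurs only in its own new step and possibly in the closing step after it. By \eqref{kap} and the Cauchy--Schwarz inequality, it contributes at most $Cn^{-1}$ or $Cn^{-2}$ respectively. The second moment is therefore $O(n^{-(r-1+j)})$.

If some $r$ cyclically consecutive vertices of the tour are not distinct, start at the first of them. A closing step then occurs before all vertices have been visited, so $j\ge2$. Otherwise the tour winds at least twice around a cycle, say $1,2,\dots,r$. Its weight is then at most $C$ times that of the tour $1,2,\dots,r,r-1,\dots,1$ in modulus, and the first case applies to the latter.
\end{proof}

Expanding the logarithms in \eqref{Phi} and using inclusion--exclusion gives $\Phi(s)=\sum_{l\ge r}(-s)^{l-1}\mathcal W_l$ as a power series in $s$. Let $\mathcal D=\prod_{I\subset[r]}\det(1+s\k_I)$, where $\k_I=\kappa_I$. Then
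\[
\mathcal D\cdot\big(\Phi(s)-(-s)^{r-1}\mathcal W_r\big)
\]
is a polynomial in $s$ and the $\kappa_{ij}$ which depends only on $r$. The series shows that each of its monomials is divisible by the weight of a tour of length greater than $r$.

On $\mathcal E$, truncation gives $|v_i|^2\le C\log n$. So \eqref{sector} yields $|\mathcal D|\ge(\log n)^{-C}$ for $0\le s\le1$. By Lemma~\ref{tour} and $|\kappa_{ij}|\le C$,
\begin{equation}\label{cycle}
\Delta_{[r]}T^\circ(z)=2(-1)^{r-1}\sum_\gamma\kappa_\gamma+O_{L^2}\big(n^{-(r+1)/2}\log^Cn\big).
\end{equation}
Here $\gamma$ runs over the unoriented Hamiltonian cycles on $[r]$, and $\kappa_\gamma$ is the weight of $\gamma$.

Apply Lemma~\ref{count} conditionally to the kernel $\sqrt n\kappa$, whose operator norm is $O(n^{-1/2})$. Every $\gamma$ has an edge between $[a]$ and its complement. We conclude that $T^\circ(z)$ satisfies (D1) and (D2), uniformly on compact sets. Together with \eqref{trunc}, this shows that $\tr f(B_n)$ is admissible for $f\in\mathcal F_0$.

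\subsection{Completion of the proof}\label{HS}

Extend $f_0$ to a $C^4$ function supported in $(-1,2)$. Let $\chi$ be an even smooth function supported in $[-1,1]$ and equal to one near zero. Put
\[
F(s+\mathrm it)=\chi(t)\sum_{j=0}^2f_0^{(j+1)}(s)\frac{(\mathrm it)^j}{j!}.
\]
With $\eta=|\operatorname{Im}\zeta|$ we have $|\bar\partial F(\zeta)|\le C\eta^2$. The Cauchy--Pompeiu formula reads $f_0'(t)=\pi^{-1}\int\bar\partial F(\zeta)(t-\zeta)^{-1}d^2\zeta$. Integrating it in $t$ gives
\[
f_0\Big(\frac1{1+\lambda}\Big)=f_0(0)+\frac1\pi\int\bar\partial F(\zeta)\,\big[\log(\lambda-z)-\log(\lambda+1)\big]\,d^2\zeta,\qquad z=\frac1\zeta-1 .
\]
Define $f_\eps$ by restricting this integral to $\eta\ge\eps$ in the expression for $f$. Up to an additive constant, $f_\eps\in\mathcal F_0$. The total variation of $f-f_\eps$ on $[0,\infty)$ is $O(\eps^2)$.

It remains to track the dependence of \eqref{two} on $\eta$. Its right side is unchanged if $S$ is replaced by
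\[
\tilde S=S/\zeta=\big(\zeta^{-1}\delta_{ij}+v_i'(\zeta-W)^{-1}v_j\big)_{i,j\le2}.
\]
Let $u=(\zeta-W)^{-1}v_1$. Taking imaginary parts and using $|\zeta|\le3$, we get $\|\tilde S(s)^{-1}\|\le9/\eta$ and $|\tilde S_{11}|\ge\eta|u|^2$. Hence
\[
|\Delta_{12}T(z)|\le9\eta^{-2}|u'v_2|^2/|u|^2 .
\]
On $\mathcal E$ the right side has conditional $L^2$ norm at most $C\eta^{-2}/n$. Off $\mathcal E$, first differences in $y_1$ are bounded by $C\log(2/\eta)+\log(1+|y_1|^2)$. Thus $n\|\Delta_{12}T(z)\|_2\le C\eta^{-2}$, and
\[
n\|\Delta_{12}\tr(f-f_\eps)(B_n)\|_2\le C\eps .
\]
So $\tr f(B_n)$ is admissible, and Lemma~\ref{lim} proves the theorem.\qed

\section{Proof of Theorem~\ref{clt}}

A matrix $0\preceq D\preceq I$ with $\tr D\le n$ is a convex combination of projections of rank at most $n$. Now let $D$ be any complex matrix with $\|D\|\le C$ and $\|D\|_*\le Cn$. Symmetrize it, and separate real, imaginary, positive and negative parts. This shows that
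\begin{equation}\label{conv}
n^{-1}(x'Dx-\tr D)=\sum_P\alpha_P\delta_P\qquad\text{with}\qquad\sum_P|\alpha_P|\le4C .
\end{equation}

\subsection{The quadratic term}

Condition on $B_0$, on the event $\mathcal E$, and indicate the spectral parameter by a superscript. By \eqref{good}, \eqref{conv} and Assumption C, we have $S_{ii}^z=\bar S^z+o_P(1)$, where $\bar S^z=1+n^{-1}\tr M^z$. By \eqref{sector}, $|\bar S^z|\ge c$. Hence
\[
n\kappa^z_{12}\kappa^w_{12}=\frac{(x_1'M^zx_2)(x_1'M^wx_2)}{n\bar S^z\bar S^w}+o_{L^1}(1).
\]
For $|\psi|\le1$, the matrix $D=M^z\,\E[\psi(y)xx']\,M^w$ satisfies the bounds needed for \eqref{conv}. If also $|\phi|\le1$ and $\E\phi=0$, then
\[
n^{-1}\E\big[\phi(y_1)\psi(y_2)(x_1'M^zx_2)(x_1'M^wx_2)\big]=n^{-1}\E\big[\phi(y)(x'Dx-\tr D)\big]\to0 .
\]
The same holds with the two arguments exchanged. By Lemma~\ref{cut}, still conditionally,
\begin{equation}\label{flat}
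\|n\kappa^z\kappa^w-\E(n\kappa^z\kappa^w)\|_{\op}\to0 .
\end{equation}
With \eqref{hoef} and \eqref{d2}, this gives $\|g_2\|_{\op}\to0$ for $f\in\mathcal F_0$. The approximation in Section~\ref{HS} extends it to $\mathcal F$.

\subsection{The Lindeberg condition}

The logarithm is Lipschitz on the half-plane $\{\operatorname{Re}(e^{\mathrm i\theta}\,\cdot)\ge c\}$. Taking $r=1$, we thus have on $\mathcal E$
\[
|\Delta_1T(z)-\log\bar S^z|\le Cn^{-1}|x_1'M^zx_1-\tr M^z| .
\]
The quantity $\bar S^z$ does not depend on $y_1$. So \eqref{conv}, Assumption C$'$ and Jensen's inequality give $n\E(|h_1|-\delta)_+^2\to0$ for all $\delta>0$ and $f\in\mathcal F_0$.

By interlacing, $|\Delta_1\tr(f-f_\eps)(B_n)|$ is at most the total variation of $f-f_\eps$. The same limit therefore holds for $f\in\mathcal F$. Since $h^21\{|h|>2\delta\}\le4(|h|-\delta)_+^2$, condition \eqref{crit} holds whenever $\liminf V>0$.

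Both estimates of this section pass to linear combinations with bounded coefficients. Lemma~\ref{lim} and the Cram\'er--Wold device finish the proof.\qed

\section{Proof of Theorem~\ref{poly}}

By Lemma~\ref{lim}, it suffices to show that $T_m/s_m$ is cyclic for each $m\ge2$. By homogeneity we may assume $\tr\Sigma=n$. Then $\beta_\ell\ge1$, and $\beta_\ell/2$ is the moment of order $\ell-1$ of a probability measure on $[0,\infty)$. Thus $\beta_\ell$ is log-convex, and
\begin{equation}\label{beta}
\beta_a\beta_b\le2\beta_{a+b-1},\qquad\beta_a\le2\beta_b^{(a-1)/(b-1)}\le2\beta_b\quad(1\le a<b).
\end{equation}

\subsection{Moment bounds}

Let $M_l=\Sigma^{1/2}B_0^{l-1}\Sigma^{1/2}$. The moment assumption and the triangle inequality give, conditionally on $B_0$,
\[
\|x_1'M_lx_1\|_q\le C\tr M_l,\qquad\|x_1'M_lx_2\|_q\le C\|M_l\|_F .
\]
H\"older's inequality for Schatten norms gives
\[
\tr M_l\le(\tr\Sigma^l)^{1/l}T_l^{1-1/l},\qquad\|M_l\|_F^2\le(\tr\Sigma^{2l})^{1/l}T_{2l}^{1-1/l}.
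\]

We claim that $\|T_k\|_q\le Cn\beta_k$ for all $k$ and $q$. Write $T_k=n^{-1}\sum_iy_i'B_n^{k-1}y_i$. With $r=1$, the term $n^{-1}y_1'B_n^{k-1}y_1$ is the sum of $\prod_a(x_1'M_{l_a}x_1/n)$ over all compositions $(l_a)$ of $k$. Put $t=\|T_k\|_q/n$. By induction on $k$ and \eqref{beta}, we get $t\le C\beta_k^{1/k}t^{1-1/k}+C\beta_k$, which proves the claim. Consequently
\begin{equation}\label{fac}
\|x_1'M_lx_1/n\|_q\le C\beta_l\le C\beta_{2l}^{1/2},\qquad\|x_1'M_lx_2/n\|_q\le Cn^{-1/2}\beta_{2l}^{1/2}.
\end{equation}

\subsection{Verification of (D1) and (D2)}

Expand $T_m$ in words with the letters $B_0$ and $y_iy_i'/n$, $i\le r$. The difference $\Delta_{[r]}T_m$ keeps exactly the words containing all of the last $r$ letters. The trace of such a word is a product of factors $x_i'M_{l_a}x_j/n$ along a closed walk visiting all of $[r]$, now with loops allowed, and $\sum_al_a=m$.

Suppose the walk has $d$ steps, of which $e\ge r$ are not loops. By \eqref{fac}, the square of its $L^q$ norm is at most
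\[
Cn^{-e}\prod_{a=1}^d\beta_{2l_a}\le Cn^{-e}\beta_2\beta_{2m-d}\le Cn^{-e}s_m^2 .
\]
Here we used $\beta_{2l_1}\beta_{2l_2}\le\beta_2\beta_{2l_1+2l_2-2}$ and then \eqref{beta}. This proves (D1).

For (D2), let $3\le r\le m$ and pass to a subsequence. If $\beta_{2m-2}\to\infty$, then $\beta_{2m-d}=o(\beta_{2m-2})$ for $d\ge3$, so $Z_r\to0$ in $L^2$.

Otherwise we may assume that $\beta_{2m-2}$ is bounded. Walks with $e>r$ are negligible. The others are Hamiltonian cycles with loops, and all their $l_a$ are at most $m-2$. Choose an edge $\{i,j\}$ crossing the partition in (D2). Its normalized kernel $x_i'M_lx_j/\sqrt n$ has operator norm at most
\[
\|\Sigma\|\|B_0\|^{l-1}/\sqrt n,
\]
which is $O(n^{l/(2m-2)-1/2})=o(1)$ in every $L^q$. No other factor depends on both $y_i$ and $y_j$, and all normalized factors have bounded moments. Integrating first over $y_i,y_j$ and then using H\"older's inequality gives (D2).\qed

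\section{Proof of Theorem~\ref{stud}}

The identity $\sum_{k=0}^j(-1)^k\binom rk=(-1)^j\binom{r-1}j$ gives
\begin{equation}\label{bonf}
V=\sum_{k=1}^j(-1)^{k-1}J_k+(-1)^j\sum_r\binom{r-1}j\sigma_r^2 .
\end{equation}
We first estimate each $J_k$. In case (a) the resulting series need not converge. We sum it for large negative $z,w$ and then continue analytically.

\subsection{Consistency of the jackknives}

\begin{lemma}\label{jack}
We have $\hat J_k-J_k\to0$ in probability in each of the following cases:
\begin{enumerate}
\item[(1)] $T$ is cyclic and $k\ge2$;
\item[(2)] $T$ is admissible and $k=2$;
\item[(3)] $T$ is admissible, $V=1$, \eqref{crit} holds, and $k=1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Case (2) follows from case (1), because $\hat J_2^{1/2}$ is a seminorm bounded by $(\sum_{i<j}(\Delta_{ij}T)^2)^{1/2}$. In the other two cases, $J_k+J_{k+1}=O(1)$ and $g_r$ is diffuse for all $r>k$. Let $\Gamma_k=\sum_{|I|=k}(\nabla_IT)^2$, whose mean is $J_k$.

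\emph{Concentration of $\Gamma_k$.} We have
\[
\Gamma_k=\sum_{J,J'}\binom{|J\cap J'|}k\,h_{|J|}(y_J)\,h_{|J'|}(y_{J'}).
\]
The square root of $\Gamma_k$ is a seminorm, and $\sum_{r>m}\binom rk\sigma_r^2\le CJ_{k+1}/m$ for large $m$. We may therefore discard the orders above a fixed $m$, and replace $g_r$ by $\tilde g_r$ for $r\ge2$, in the notation of Section~\ref{mom}.

If $k=1$, the sum $\sum_ih_1(y_i)^2$ concentrates by the Lindeberg condition. In the terms with exactly one factor $h_1$, we may replace $g_1$ by $\tilde g_1$. This follows from the Cauchy--Schwarz inequality, since $\E g_11_A\to0$ and, by tameness, $\E\sum_i1_A(y_i)(\nabla_iU(g_r))^2\to0$ for $r\ge2$.

Expand the variance of what remains as in Section~\ref{mom}. Up to $o(1)$, it is a bounded combination of connected diagrams with two pairs of kernels, the members of each pair sharing at least $k$ arguments. Connectedness forces the highest order to exceed $k$. By Fact 1 the variance tends to zero, so $\Gamma_k=J_k+o_P(1)$.

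\emph{Comparison with $\hat J_k$.} For $k\ge3$, \eqref{proj} gives $\hat J_k-\Gamma_k\to0$ in $L^1$.

For $k\le2$, let $T^+$ be the statistic with an additional observation $y_0$. For $j\in I$ and $I'=(I\setminus\{j\})\cup\{0\}$, we have
\[
\E_j\Delta_IT=\E_0\Delta_{I'}T^+-\E_0\Delta_{I\cup\{0\}}T^+ .
\]
The first term on the right depends on $I$ only through $I\setminus\{j\}$. The second has $L^2$ norm $O(n^{-(k+1)/2})$. Since $\nabla_IT=\nabla_I\Delta_IT$, it follows that
\[
\Delta_iT=\nabla_iT+a+O_{L^2}(n^{-1}),\qquad\Delta_{ij}T=\nabla_{ij}T+a_i+a_j+O_{L^2}(n^{-3/2})
\]
for $k=1$ and $k=2$ respectively, where $a=\E_0\Delta_0T^+$ and $a_i=(1-\frac12\E_i)\E_0\Delta_{0i}T^+$. So we may replace $\Delta$ by $\nabla$ in $\hat J_1$ and $\hat J_2$.

After this replacement, the minimization lowers $\Gamma_k$ by at most
\[
\frac1n\Big(\sum_i\nabla_iT\Big)^2\qquad\text{or}\qquad\frac1{n-2}\sum_i\Big(\sum_{j\ne i}\nabla_{ij}T\Big)^2 .
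\]
For the second bound, note that the map $(a_i)\mapsto(a_i+a_j)_{i<j}$ has Gram matrix $(n-2)I+\mathbf 1\mathbf 1'$. The two means are $n^{-1}\sum_rr^2\sigma_r^2$ and $(n-2)^{-1}\sum_rr(r-1)^2\sigma_r^2$, and both are $O(1/n)$.
\end{proof}

In case (b), $T$ is cyclic and $\sigma_r=0$ for $r>m$. Theorem~\ref{poly} gives \eqref{crit}. The claim follows from \eqref{bonf} with $j=m$ and Lemma~\ref{jack}, applied to $T/\sqrt V$.

\subsection{Traces of the Hadamard product}

The Schur complement formula shows that the principal submatrix of $\Theta$ on $[r]$ is $S^{-1}$. With $r=1$, it follows that $G$ is well defined and analytic on $\Omega$. With $r=2$, it gives $G_{12}^2=\kappa_{12}^2$. Hence $nH_{12}$ is tame, and $\E\|H\|_F^2$ is bounded on compact subsets of $\Omega^2$.

Fix $z,w<0$ and $k\ge3$. Let $J_k^\circ(z,w)$ be the bilinear form associated with $J_k$, evaluated at $T^\circ(z)$ and $T^\circ(w)$. We claim that
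\begin{equation}\label{trH}
\frac2k\tr H(z,w)^k=J_k^\circ(z,w)+o_P(1).
\end{equation}
By Lemma~\ref{jack}, polarization and \eqref{cycle},
\begin{equation}\label{pairs}
J_k^\circ(z,w)=4\sum_{|I|=k}\ \sum_{\gamma,\gamma'}\kappa^z_\gamma\kappa^w_{\gamma'}+o_P(1).
\end{equation}
Here $\gamma,\gamma'$ are Hamiltonian cycles on $I$, and the kernels are built from the truncated observations outside $I$.

\paragraph{An averaging principle.}
Let $X_I$ be $n^k$ times the part of the inner sum with $\gamma\ne\gamma'$, or the part with $\gamma=\gamma'$. By Lemma~\ref{count} it is uniformly integrable. Let $e(B)$ be its mean over $y_I$ when the kernels are built from a matrix $B$. Then
\begin{equation}\label{avg}
\binom nk^{-1}\sum_IX_I-e(B_n^\circ)\to0\quad\text{in }L^1 .
\end{equation}
Indeed, by exchangeability the $L^1$ norm is at most that of $q^{-1}\sum_{a\le q}X_{I_a}-e(B_n^\circ)$, for fixed disjoint sets $I_1,\dots,I_q$. By Fact 2 and uniform integrability, all kernels in this expression may be rebuilt from the observations outside $\bigcup_aI_a$, at cost $o(1)$. The summands are then conditionally i.i.d. Let $n\to\infty$ and then $q\to\infty$. The same proof applies to $X_{\{i,j\}}=n\kappa^z_{ij}\kappa^w_{ij}$.

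\paragraph{The terms with $\gamma\ne\gamma'$.}
Some edge of $\gamma$ is not in $\gamma'$. Lemma~\ref{count} and \eqref{kap} give $e(B_n^\circ)=o_P(1)$. By \eqref{avg}, these terms are negligible.

\paragraph{The terms with $\gamma=\gamma'$.}
Their contribution to \eqref{pairs} is
\begin{equation}\label{diag}
\frac2k\sum_{i_1,\dots,i_k\ \mathrm{distinct}}\ \prod_{a=1}^k\kappa^z_{i_ai_{a+1}}\kappa^w_{i_ai_{a+1}},\qquad i_{k+1}=i_1 .
\end{equation}
The $k\times k$ matrix $S$ has off-diagonal entries $O_P(n^{-1/2})$, and its diagonal entries are tight and at least one. Inverting it and using Fact 2, we get $G_{ij}=-\kappa_{ij}+o_P(n^{-1/2})$. Thus $nH_{ij}-n\kappa^z_{ij}\kappa^w_{ij}\to0$ in probability.

Clip both $nH_{ij}$ and $n\kappa^z_{ij}\kappa^w_{ij}$ to a fixed interval $[-t,t]$. The clipped versions of $\frac2k\tr H^k$ and \eqref{diag} differ by $o_{L^1}(1)$, by bounded convergence; repeated indices contribute only $O(t^k/n)$. As $t\to\infty$, the effect of clipping vanishes in probability, uniformly for large $n$. For $\tr H^k$, this follows from tameness and continuity in the Frobenius norm. For \eqref{diag}, it follows from tameness and inequality \eqref{fin} below. This proves \eqref{trH}.

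\subsection{Summation and analytic continuation}

Let $h_r^z$ be the Hoeffding kernels of $T(z)$, and put
\[
\mathcal C(z,w)=\sum_{r\ge3}\binom{r-1}2\binom nr\E h_r^zh_r^w .
\]
This function is analytic on $\Omega^2$. By \eqref{hoef} and \eqref{d2} it is locally bounded, uniformly in $n$. By \eqref{trunc}, truncation changes it by $o(1)$. Formula \eqref{bonf} with $j=2$ reads
\begin{equation}\label{VC}
V=J_1-J_2+\iint\mathcal C\,d\nu\,d\nu .
\end{equation}

For $t\ge1$, on $\mathcal E$ we have $0\preceq M^{-t}\preceq C\Sigma(\Sigma+t)^{-1}$. Hence $\|M^{-t}\|_F^2\le C(k_n+n/t)$. Using $\|x_1'Mx_2\|_4\le C\|M\|_F$, we obtain $\limsup\E\|H(z,w)\|_F^2\le Ct^{-2}$ for real $z,w\le-t$.

Fix $t$ so large that, for such $z,w$, eventually $\|H\|_F\le1/4$ with probability at least $1/2$. By \eqref{trH}, $\tr H^4$ is asymptotically deterministic. So $\tr H^4\le2^{-4}$ with probability tending to one. Since $H$ is real and symmetric with zero diagonal, on this event
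\[
|\tr H^k|\le2^{-k}\quad(k\ge4),\qquad\Lambda=\sum_{k\ge3}(-1)^{k-1}\frac2k\tr H^k .
\]
In particular $\limsup|J_k^\circ(z,w)|\le2^{-k}$ for $k\ge4$. The bilinear form of \eqref{bonf} gives
\[
\Big|\mathcal C(z,w)-\sum_{k=3}^j(-1)^{k-1}J_k^\circ(z,w)\Big|\le\big(J_j^\circ(z,z)J_j^\circ(w,w)\big)^{1/2}+o(1).
\]
Letting $n\to\infty$ and then $j\to\infty$, we conclude that $\Lambda-\mathcal C\to0$ in probability for real $z,w\le-t$.

Now consider the analytic function
\[
\mathcal G(z,w)=\det(I+H)\exp\big(\tfrac12\tr H^2-\tfrac12\mathcal C\big)\qquad\text{on }\Omega^2 .
\]
The inequality $|(1+\lambda)e^{-\lambda}|\le e^{|\lambda|^2/2}$ and $\tr H=0$ give $|\mathcal G|\le\exp(\|H\|_F^2+|\mathcal C|)$. By the mean value inequality, the supremum of $\|H\|_F^2$ over a compact set has bounded mean. By Montel's theorem, the laws of $\mathcal G$ are therefore tight for locally uniform convergence.

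Any limit equals one at the rational points of $(-\infty,-t)^2$, and hence everywhere. Thus $\mathcal G\to1$ locally uniformly in probability. The set $\Omega^2$ is star-shaped about $(-1,-1)$. So on any compact set, with probability tending to one, $\Lambda$ is well defined and equals $\mathcal C+2\log\mathcal G$. Hence $\Lambda-\mathcal C\to0$ locally uniformly in probability.

Case (a) follows from this, \eqref{VC}, Theorem~\ref{main}(iii), and Lemma~\ref{jack} applied to $T/\sqrt V$.

\subsection{Proof of \eqref{BS}}

Let $\varrho^*$ be the mean of the kernel $n\kappa^z\kappa^w$ built from $B_n^\circ$. By \eqref{flat} and the bound on its $L^2$ norm, the fourth power of the corresponding operator has trace $(\varrho^*)^4+o_P(1)$. By \eqref{avg} and the comparison following \eqref{diag},
\[
\tr H^4=(\varrho^*)^4+o_P(1),\qquad n^{-1}\mathbf 1'H\mathbf 1=\varrho^*+o_P(1).
\]
So $H$ has one eigenvalue $\varrho^*+o_P(1)$, and the others are uniformly $o_P(1)$.

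Next, $\Theta_{11}=1/S_{11}\in(0,1]$ with $r=1$. Assumption C gives $S_{11}=1+n^{-1}\tr M+o_P(1)$. By \eqref{good}, this quantity is tight and changes by $o_P(1)$ if a different observation is left out. Hence $\Theta_{ii}=n^{-1}\tr\Theta+o_P(1)$, and $n^{-1}\tr\Theta$ is bounded below in probability. Substitute this in
\[
\tr\Theta(z)\Theta(w)=\sum_{i,j}(\delta_{ij}+H_{ij})\big(\Theta_{ii}(z)\Theta_{jj}(z)\Theta_{ii}(w)\Theta_{jj}(w)\big)^{1/2}
\]
to obtain $\varrho=\varrho^*+o_P(1)$. Also $\varrho\ge0$ by Chebyshev's sum inequality.

Finally, $\Lambda$ is the sum of $2\log(1+\lambda)-2\lambda+\lambda^2$ over the eigenvalues of $H$. This function is $O(|\lambda|^3)$ near zero and $\|H\|_F$ is tight. So only the distinguished eigenvalue contributes.\qed

\section{Some lemmas}

The first lemma is an instance of the small-ball method of \citet{KM15}. The other two are versions, for unbounded kernels, of standard facts on graphons \citep{Lov12}.

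\begin{lemma}\label{small}
Let Assumptions A and B hold and let $N=\lceil n/2\rceil$. For large $n$, with probability at least $1-e^{-cn}$,
\[
\frac1n\sum_{j\le N}y_j^\circ{y_j^\circ}'+I\succeq c(\Sigma+I).
\]
\end{lemma}

\begin{proof}
Let $\mathcal U=\{u:u'\Sigma u=1,\ |u|^2\le1/t\}$ and $\phi(s)=\min\{|s|,1\}$. The Paley--Zygmund inequality and $\mathbb P(y^\circ\ne y)\to0$ give $\E\phi(u'y^\circ)\ge3c_1$ on $\mathcal U$, with $c_1>0$ independent of $t$. Since $u'(\Sigma+t)u\le2$ on $\mathcal U$, symmetrization and the contraction principle yield
\[
\E\sup_{u\in\mathcal U}\Big|\frac1N\sum_{j\le N}\phi(u'y_j^\circ)-\E\phi(u'y^\circ)\Big|\le C\Big(\frac{\tr\Sigma(\Sigma+t)^{-1}}N\Big)^{1/2}\le C\Big(\frac{k_n}n+\frac1t\Big)^{1/2}.
\]
Fix $t$ so that the right side is eventually at most $c_1$. By the bounded differences inequality, with probability at least $1-e^{-cn}$ the empirical mean is at least $c_1$ throughout $\mathcal U$. Then $n^{-1}\sum_{j\le N}(u'y_j^\circ)^2\ge c_1^2/2$ on $\mathcal U$. Every other $u$ with $u'\Sigma u=1$ has $|u|^2>1/t$. The matrix in the statement therefore dominates both $c\Sigma$ and $I$.
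\end{proof}

\begin{lemma}\label{cut}
Let $k(s,t)$ be a tame sequence of kernels on products of two probability spaces. If $\sup_{|\phi|,|\psi|\le1}|\E k(s,t)\phi(s)\psi(t)|\to0$, then the operator norm of $k$ tends to zero.
\end{lemma}

\begin{proof}
The fourth power of the operator norm is at most
\[
\E\,k(s,t)\overline{k(s',t)}\,k(s',t')\overline{k(s,t')}.
\]
Replace the last three factors by bounded kernels within $\eps$ in $L^2$. This costs $O(\eps)$. What remains tends to zero by the hypothesis, applied conditionally on $s',t'$.
\end{proof}

\begin{lemma}\label{count}
Let $\gamma$ be a Hamiltonian cycle on $[r]$, $r\ge3$. Give each edge $e$ a sequence of kernels $k_e$ with $k_e^2$ tame, and let $k_\gamma$ be their product. Then $k_\gamma$ is tame. If moreover $\|k_e\|_{\op}\to0$ for an edge $e=\{i,j\}$, then:
\begin{enumerate}
\item[(1)] $\E k_\gamma\phi\psi\to0$, uniformly over $|\phi|,|\psi|\le1$ with $\phi$ free of $y_j$ and $\psi$ free of $y_i$;
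\item[(2)] $\E k_\gamma\tilde k_{\gamma'}\to0$ for any other such product along a cycle $\gamma'$ not containing $e$.
\end{enumerate}
\end{lemma}

\begin{proof}
The mean of a product around a cycle is the trace of a product of Hilbert--Schmidt operators. Hence, for any kernels $q_e$,
\begin{equation}\label{fin}
\E\prod_{e\in\gamma}|q_e|\le\prod_{e\in\gamma}\|q_e\|_2 .
\end{equation}
In particular $\|k_\gamma\|_2\le\prod_e\|k_e\|_4$. Each $k_e$ is a bounded kernel plus one that is small in $L^4$, so $k_\gamma$ is tame.

For the same reason, in (1) and (2) we may assume that all kernels other than $k_e$ are bounded. Condition on all variables except $y_i$ and $y_j$. The factors other than $k_e$ then form a bounded function of $y_i$ times a bounded function of $y_j$. The conditional mean is therefore $O(\|k_e\|_{\op})$.
\end{proof}

\begin{thebibliography}{99}
\small
\bibitem[Bai and Silverstein(2004)]{BS04} Bai, Z. D. and Silverstein, J. W. (2004). CLT for linear spectral statistics of large-dimensional sample covariance matrices. \emph{Ann. Probab.} 32, 553--605.

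\bibitem[Bai and Zhou(2008)]{BZ08} Bai, Z. D. and Zhou, W. (2008). Large sample covariance matrices without independence structures in columns. \emph{Statist. Sinica} 18, 425--442.

\bibitem[Bhattacharya et al.(2023)]{BCJ23} Bhattacharya, B. B., Chatterjee, A. and Janson, S. (2023). Fluctuations of subgraph counts in graphon based random graphs. \emph{Combin. Probab. Comput.} 32, 428--464.

\bibitem[Bousquet and Houdr\'e(2019)]{BH19} Bousquet, O. and Houdr\'e, C. (2019). Iterated jackknives and two-sided variance inequalities. In \emph{High Dimensional Probability VIII}. Birkh\"auser.

\bibitem[de Jong(1990)]{dJ90} de Jong, P. (1990). A central limit theorem for generalized multilinear forms. \emph{J. Multivariate Anal.} 34, 275--289.

\bibitem[Dette and Rohde(2024)]{DR24} Dette, H. and Rohde, A. (2024). Nonparametric bootstrap of high-dimensional sample covariance matrices. arXiv:2406.16849.

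\bibitem[Dynkin and Mandelbaum(1983)]{DM83} Dynkin, E. B. and Mandelbaum, A. (1983). Symmetric statistics, Poisson point processes, and multiple Wiener integrals. \emph{Ann. Statist.} 11, 739--745.

\bibitem[Efron and Stein(1981)]{ES81} Efron, B. and Stein, C. (1981). The jackknife estimate of variance. \emph{Ann. Statist.} 9, 586--596.

\bibitem[Gu\'edon et al.(2014)]{GLPP14} Gu\'edon, O., Lytova, A., Pajor, A. and Pastur, L. (2014). The central limit theorem for linear eigenvalue statistics of the sum of independent random matrices of rank one. In \emph{Spectral Theory and Differential Equations}. Amer. Math. Soc.

\bibitem[Gu\'edon and Milman(2011)]{GM11} Gu\'edon, O. and Milman, E. (2011). Interpolating thin-shell and sharp large-deviation estimates for isotropic log-concave measures. \emph{Geom. Funct. Anal.} 21, 1043--1068.

\bibitem[Hu et al.(2019)]{HLLZ19} Hu, J., Li, W., Liu, Z. and Zhou, W. (2019). High-dimensional covariance matrices in elliptical distributions with application to spherical test. \emph{Ann. Statist.} 47, 527--555.

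\bibitem[Janson(1997)]{Jan97} Janson, S. (1997). \emph{Gaussian Hilbert Spaces}. Cambridge University Press.

\bibitem[Jonsson(1982)]{J82} Jonsson, D. (1982). Some limit theorems for the eigenvalues of a sample covariance matrix. \emph{J. Multivariate Anal.} 12, 1--38.

\bibitem[Koltchinskii and Mendelson(2015)]{KM15} Koltchinskii, V. and Mendelson, S. (2015). Bounding the smallest singular value of a random matrix without concentration. \emph{Int. Math. Res. Not.} 2015, 12991--13008.

\bibitem[Kusalik et al.(2007)]{KMS07} Kusalik, T., Mingo, J. A. and Speicher, R. (2007). Orthogonal polynomials and fluctuations of random matrices. \emph{J. Reine Angew. Math.} 604, 1--46.

\bibitem[Li and Yao(2018)]{LY18} Li, W. and Yao, J. (2018). On structure testing for component covariance matrices of a high dimensional mixture. \emph{J. R. Stat. Soc. Ser. B} 80, 293--318.

\bibitem[Liu et al.(2023)]{LHBS23} Liu, Z., Hu, J., Bai, Z. and Song, H. (2023). A CLT for the LSS of large-dimensional sample covariance matrices with diverging spikes. \emph{Ann. Statist.} 51, 2246--2271.

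\bibitem[Lopes et al.(2019)]{LBA19} Lopes, M. E., Blandino, A. and Aue, A. (2019). Bootstrapping spectral statistics in high dimensions. \emph{Biometrika} 106, 781--801.

\bibitem[Lov\'asz(2012)]{Lov12} Lov\'asz, L. (2012). \emph{Large Networks and Graph Limits}. Amer. Math. Soc.

\bibitem[Lytova(2018)]{L18} Lytova, A. (2018). Central limit theorem for linear eigenvalue statistics for a tensor product version of sample covariance matrices. \emph{J. Theoret. Probab.} 31, 1024--1057.

\bibitem[Najim and Yao(2016)]{NY16} Najim, J. and Yao, J. (2016). Gaussian fluctuations for linear spectral statistics of large random covariance matrices. \emph{Ann. Appl. Probab.} 26, 1837--1887.

\bibitem[Nourdin and Rosi\'nski(2014)]{NR14} Nourdin, I. and Rosi\'nski, J. (2014). Asymptotic independence of multiple Wiener--It\^o integrals and the resulting limit laws. \emph{Ann. Probab.} 42, 497--526.

\bibitem[Nualart and Peccati(2005)]{NP05} Nualart, D. and Peccati, G. (2005). Central limit theorems for sequences of multiple stochastic integrals. \emph{Ann. Probab.} 33, 177--193.

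\bibitem[Pan and Zhou(2008)]{PZ08} Pan, G. M. and Zhou, W. (2008). Central limit theorem for signal-to-interference ratio of reduced rank linear receiver. \emph{Ann. Appl. Probab.} 18, 1232--1270.

\bibitem[Yaskov(2016)]{Ya16} Yaskov, P. (2016). Necessary and sufficient conditions for the Marchenko--Pastur theorem. \emph{Electron. Commun. Probab.} 21, no. 73.

\bibitem[Yin(2022)]{Y22} Yin, Y. (2022). Spectral statistics of high dimensional sample covariance matrix with unbounded population spectral norm. \emph{Bernoulli} 28, 1729--1756. arXiv:2104.03417.

\bibitem[Yin and Zhou(2026)]{YZ26} Yin, Y. and Zhou, W. (2026). Traces of complex dependence: the GHOST framework for high-dimensional covariance inference. arXiv:2605.11372.
\end{thebibliography}

\end{document}
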